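# Feedback classification of 1D heat equations with interior inverse square potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lissy and Lourme asked whether backstepping applies to the heat equation on $(-1,1)$ with potential $c/x^2$, $-1/4<c<3/4$. For their transmission conditions and a control at one end, we prove that the usual damped target can be reached if and only if $c\le 0$. For every $c$ in this range, another target gives rapid stabilization with a square integrable Volterra kernel. Both facts come from a classification theorem: for self-adjoint systems with one boundary control, under two counting hypotheses that require no spectral gap, the size of one explicit function is a complete feedback invariant. We deduce all feedback classes for one singularity and an additional potential of bounded variation. We then treat any number of singularities with generic ("opaque") transmission conditions, cutting the interval into cells of pairwise incommensurable lengths. Two smooth potentials that agree near the ends of the cells are equivalent exactly when their first Korteweg–de Vries integrals agree in each cell. The number of integrals is determined by the singularities between the cell and the control.

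## 1. Introduction

### 1.1. Statement of the problem and main results

We study the feedback equivalence of the singular parabolic systems

$$
\begin{cases}\partial_tf-\partial_{xx}f+V(x)f=0,& t>0,\ x\in(x_0,x_{d+1}),\\ f(t,x_0)=0,\quad f(t,x_{d+1})=u(t),&t>0,\end{cases}
\qquad V(x)=\sum_{i=1}^d\frac{\nu_i^2-\frac14}{(x-x_i)^2}+q(x).\tag{1.1}
$$

Here $d\ge0$, $x_0<\dots<x_{d+1}$, $\nu_i\in(0,1)$, $q$ is real and bounded, and the state space is $L^2(x_0,x_{d+1})$. The intervals $\Omega_j=(x_j,x_{j+1})$ are called *cells*. Their lengths are $\ell_j$, and $\ell=\sum\ell_j$.

On the two sides of a singularity $x_i$, with $r=|x-x_i|$, a state behaves like $c_1^\pm r^{1/2+\nu_i}+c_2^\pm r^{1/2-\nu_i}$. At each singularity we impose

$$
\binom{c_1^+}{c_2^+}=M_i\binom{c_1^-}{c_2^-},\qquad M_i=\begin{pmatrix}m_{11}&m_{12}\\m_{21}&m_{22}\end{pmatrix}\in\mathbb R^{2\times2},\qquad\det M_i=-1.\tag{1.2}
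$$

These are the coupled self-adjoint conditions of [LL, Appendix B]. We call the singularity *opaque* if $m_{21}\ne0$, and *transparent* otherwise.

The *model equation* is the one introduced by Morancey [Mo] and proved null controllable in any time by Lissy and Lourme [LL]. It is opaque, and corresponds to

$$
d=1,\quad (x_0,x_1,x_2)=(-1,0,1),\quad q=0,\quad M=\frac1{2\nu}\begin{pmatrix}1&1-2\nu\\-1-2\nu&-1\end{pmatrix}.
$$

Let $L=-\partial_{xx}+V$, with a domain $Z$ that includes all the conditions except the one at $x_{d+1}$. Set $\Gamma f=f(x_{d+1})$ and $A=L|_{\ker\Gamma}$. Then (1.1) reads $f'+Lf=0$, $\Gamma f=u$. Objects attached to a second system carry a tilde.

**DEFINITION 1.1.** Two systems are *(feedback) equivalent* if there is an isomorphism $T$ between their state spaces such that $TZ=\tilde Z$ and $\tilde LT=TL$. For systems on the same interval, $T$ is *Volterra* if, for every $y$, the restriction of $Tf$ to $(x_0,y)$ depends only on that of $f$.

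Such a $T$ maps a trajectory with control $u$ to a trajectory with control $u-Kf$, where $K=\Gamma-\tilde\Gamma T$. The feedback $K$ is continuous on $Z$, but it may be unbounded on $L^2$. In the backstepping method one takes $\tilde L=L+\lambda$ and looks for

$$
Tf(x)=f(x)-\int_{x_0}^xG(x,y)f(y)\,dy.\tag{1.3}
$$

The identity $\tilde LT=TL$ is then a weak form of the kernel equation

$$
G_{xx}-G_{yy}=(\tilde V(x)-V(y))G,\qquad 2\tfrac{d}{dx}G(x,x)=V(x)-\tilde V(x),\qquad G(x,x_0)=0,
$$

with transmission conditions on the singular lines. Finding a setting in which this problem is well posed, and constructing a backstepping feedback, is left open in [LL, Section 5]. Our first result answers this question.

**THEOREM 1.2.** *Consider the model equation, with $\nu\in(0,1)$, and let $\lambda\in\mathbb R\setminus\{0\}$.*

1. *$L$ and $L+\lambda$ are equivalent if and only if $\nu\le\frac12$. In that case $T$ is unique up to a scalar, it is Volterra, and the closed loop condition $\Gamma Tf=0$ has the form $f(1)=\int gf$ with $g\in L^2$. One can take $T$ of the form (1.3) with $G\in L^2$ if and only if $\nu<\frac14$.*
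2. *If $\nu>\frac12$, no restriction of $L$ is similar to $A+\lambda$. This excludes every linear boundary feedback, bounded or not.*
3. *For every $\nu\in(0,1)$ and $\Lambda>0$, there are $\tilde q\in L^\infty$, $G\in L^2$ and $g\in L^2$ such that $A+\tilde q\ge\Lambda$ and (1.3) is an isomorphism mapping the closed loop system $u=\int gf$ onto $w'+(A+\tilde q)w=0$. In particular, $\|f(t)\|\le Ce^{-\Lambda t}\|f(0)\|$.*

The obstruction for $\nu>\frac12$ is a feedback invariant, which appears in the following classification.

**THEOREM 1.3.** *Consider systems (1.1) with $d=1$ and $q$ of bounded variation.*

1. *A transparent system is equivalent to the heat equation without potential on an interval of length $\ell$. Two transparent systems are equivalent if and only if $\ell=\tilde\ell$. A transparent system is never equivalent to an opaque one.*
2. *Two opaque systems are equivalent if and only if $(\nu,\ell_0,\ell_1)=(\tilde\nu,\tilde\ell_0,\tilde\ell_1)$ and, when $\nu>\frac12$, $\int_{\Omega_0}q=\int_{\tilde\Omega_0}\tilde q$.*

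With several singularities, the integral of the potential is the first of a hierarchy of invariants. Put

$$
\sigma_j=\nu_{j+1}+\dots+\nu_d\qquad(\sigma_d=0),
$$

a sum over the singularities between $\Omega_j$ and the control. Let $\omega_m[V]$ be the differential polynomials for which the formal series $\omega=k+\sum_{m\ge1}\omega_m[V]k^{1-2m}$ solves

$$
\omega^2=k^2-V+\omega^{1/2}(\omega^{-1/2})''.\tag{1.4}
$$

Thus $\omega_1=-V/2$ and $\omega_2=(V''-V^2)/8$. These are the densities of the conserved quantities $\int V$, $\int V^2$, $\int(V'^2+2V^3),\dots$ of the Korteweg–de Vries equation [ZF].

**THEOREM 1.4.** *Consider two systems (1.1) that differ only by their bounded potentials $q,\tilde q$. Assume that all singularities are opaque and that $\ell_i/\ell_j\notin\mathbb Q$ for $i\neq j$.*

1. *If $\sigma_0\le\frac12$, the systems are equivalent. For any $\sigma_0$, equivalence implies $\int_{\Omega_j}q=\int_{\Omega_j}\tilde q$ whenever $\sigma_j>\frac12$. In particular, for real $\lambda\ne0$, $L$ is equivalent to $L+\lambda$ if and only if $\nu_1+\dots+\nu_d\le\frac12$.*
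2. *Assume that $q$ is smooth inside each cell and $\tilde q-q\in C_0^\infty(\bigcup\Omega_j)$. Then the systems are equivalent if and only if*

$$
D_{j,m}:=\int_{\Omega_j}\big(\omega_m[\tilde V]-\omega_m[V]\big)\,dx=0\quad\text{for all } j \text{ and all } 1\le m<\sigma_j+\tfrac12.\tag{1.5}
$$

*The two sufficient conditions hold for arbitrary lengths and give a Volterra transformation.*

**REMARK 1.5.** A rod with imperfect thermal contacts has a continuous flux and a temperature jump proportional to the flux. This is the opaque case $\nu_i=\frac12$, $V=0$. For pairwise incommensurable lengths, two contacts already rule out the usual backstepping transformation. If four contacts separate a cell from the control, every $\tilde q\in C_0^\infty(\bigcup\Omega_j)$ equivalent to $q=0$ vanishes on that cell, since $\int\tilde q^2=0$ there.

All three theorems rest on Theorem 2.2, which needs more notation. It concerns self-adjoint systems with one boundary control that satisfy the counting hypotheses (H1)–(H2) below. It states that the norm of the eigenvector of $L$, as a function of the real spectral parameter, is a complete feedback invariant up to bounded factors.

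In finite dimension, controllable systems with one input are classified by their dimension [Br]. Canonical forms for a class of hyperbolic systems go back to Russell [R]. For regular heat equations, transformation operators [Ma] and backstepping [KS, CN] remove the potential entirely. Singular or degenerate coefficients at an *endpoint* are treated in [VK, GLM].

The Fredholm method of Coron and Lü [CL] has led to general existence theorems for the target $L+\lambda$ [GHXZ, HL, GHMXZ]. They use a separation condition of the type $|\lambda_n-\lambda_m|\gtrsim n^{\alpha-1}|n-m|$, where $\lambda_n\asymp n^\alpha$. This fails for the model equation, for which $\alpha=2$ and $\lambda_{2n+1}-\lambda_{2n}\asymp n^{1-2\nu}$ [LL, Section 3]. Boulard and Hayat [BH] avoid separation by using a nonlocal target that moves finitely many eigenvalues. Rapid stabilizability of the model equation is therefore not new, and is also noted in [LL]. What is new in Theorem 1.2(3) is the Volterra kernel and the local target.

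Studying an operator through its holomorphic eigenvectors is an idea of Cowen and Douglas [CD]. Our invariant is the majorant of a de Branges space [dB]. Lyubarskii and Seip [LS] studied a class of such spaces that are determined by their majorant.

The rest of this section fixes the functional setting and the facts needed on Bessel functions. Section 2 proves the abstract classification. Section 3 contains the high frequency estimates. Theorems 1.3 and 1.4 are proved in Section 4, and Theorem 1.2 in Section 5. Section 6 lists open problems.

### 1.2. Well-posedness

We write $X\lesssim Y$ for $X\le CY$, with $C$ independent of the spectral parameter, and $X\asymp Y$ for $X\lesssim Y\lesssim X$.

Let $f\in L^2$ be such that $-f''+Vf$, computed in each cell, belongs to $L^2$. On each side of a singularity,

$$
f=c_1^\pm r^{1/2+\nu_i}+c_2^\pm r^{1/2-\nu_i}+f_{\rm reg},
$$

where $f_{\rm reg}\in H^2$ vanishes at $x_i$ together with its derivative [LL, Appendix B]. The space $Z$ consists of those $f$ satisfying (1.2) and $f(x_0)=0$. The Wronskian $[f,g]=fg'-f'g$ has the limits

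$$
[f,g](x_i^\pm)=\pm2\nu_i\big(c_2^\pm(f)c_1^\pm(g)-c_1^\pm(f)c_2^\pm(g)\big).
$$

It is therefore continuous across $x_i$ on $Z$. The $2d+2$ conditions defining $A$ are independent and cancel the boundary form on a boundary space of dimension $4d+4$. Hence $A$ is self-adjoint (see [Z, Chapter 13] for two cells).

Cut each cell at its midpoint. The resolvent of $A$ differs by a finite rank operator from that of the direct sum of the Friedrichs realizations on the half cells. Each of these is a bounded perturbation of a Bessel operator. Consequently $A$ is bounded below, has compact resolvent, and its eigenvalues satisfy

$$
\#\{n:\lambda_n\le k^2\}=\ell k/\pi+O(1).\tag{1.6}
$$

Since the $M_i$ are invertible, solutions of $-f''+Vf=\mu f$ continue uniquely across the singularities. The eigenvalues are thus simple, and the real normalized eigenfunctions $e_n$ satisfy $e_n'(x_{d+1})\ne0$. We denote by $\phi(\cdot,\mu)\in Z$ the solution with $\phi(x_0,\mu)=0$ and $\phi'(x_0,\mu)=1$.

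### 1.3. Generalities on Bessel functions

For $\nu\in(0,1)$, let $U_\pm(r)$ be the multiple of $\sqrt r\,J_{\pm\nu}(r)$ that is equivalent to $r^{1/2\pm\nu}$ at $0$. By [W, §§3.12, 7.21], there are $\gamma_\pm>0$ such that

$$
U_-U_+'-U_-'U_+=2\nu,\qquad U_\pm(r)=\gamma_\pm\sin\Big(r+\frac\pi4\mp\frac{\nu\pi}2\Big)+O(1/r)\quad(r\to\infty),\tag{1.7}
$$

and the expansion can be differentiated once. Since $U_\pm\in L^2(0,1)$,

$$
\int_0^\varepsilon U_\pm(kr)^2\,dr\le C(\varepsilon+1/k).\tag{1.8}
$$

If $w$ has bounded variation, splitting the integral at $r=1/k$ and integrating the oscillating term by parts gives

$$
\int_0^{r_0}w(r)U_-(kr)^2\,dr=\frac{\gamma_-^2}2\int_0^{r_0}w+O\Big(\frac{\log k}k\Big).\tag{1.9}
$$

**LEMMA 1.6.** *Let $w\in L^\infty(0,r_0)$, $k\ge1$, and $-f''+(\nu^2-\frac14)r^{-2}f+wf=k^2f$ on $(0,r_0)$. Define $a(r)=(a_1(r),a_2(r))$ by*

$$
f=a_1U_+(kr)+a_2U_-(kr),\qquad f'/k=a_1U_+'(kr)+a_2U_-'(kr).
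$$

*Then*

$$
a_1'=\frac{wf\,U_-(kr)}{2\nu k},\qquad a_2'=-\frac{wf\,U_+(kr)}{2\nu k}.\tag{1.10}
$$

*Moreover $a(r)=(\mathrm{Id}+O(1/k))\,a(0)$ uniformly in $r$, and $a(0)=(k^{-1/2-\nu}c_1,\;k^{-1/2+\nu}c_2)$.*

***Proof of Lemma 1.6.*** Formula (1.10) is the variation of constants formula. By (1.8), it is a linear system for $a$ whose matrix has $L^1$ norm $O(1/k)$, so Gronwall's lemma gives the estimate. Finally, $2\nu ka_1=[U_-(k\cdot),f]$ and $2\nu ka_2=-[U_+(k\cdot),f]$. Letting $r\to0$ gives $a(0)$. ∎

We call $a(0)$ the *data* of $f$ at the corresponding end of the cell. At the regular ends $x_0$ and $x_{d+1}$ we use the same definition with $\nu=\frac12$, $U_+=\sin$ and $U_-=\cos$.

## 2. A complete feedback invariant

### 2.1. The abstract classification

Let $A$ be a self-adjoint operator on a complex Hilbert space $H$, with an orthonormal basis of eigenvectors $e_n$ and eigenvalues $\lambda_0<\lambda_1<\dots\to+\infty$. Let $b=\sum b_ne_n$, with all $b_n\ne0$. We assume that there are $\alpha>1$, $\beta\in(-\frac12,\alpha-\frac12)$ and $R>0$ such that, with $k_n=|\lambda_n|^{1/\alpha}$:

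- **(H1)** the number of $k_n$ in an interval of length one is uniformly bounded;
- **(H2)** $\sum_{k\le k_n\le k+R}|b_n|^2\asymp k^{2\beta}$ for large $k$.

Neither a gap nor a lower bound on the individual $|b_n|$ is required. These hypotheses give $\lambda_n\asymp n^\alpha$ for large $n$, and $b\in D(A)'\setminus H$.

Let $Z$ be the set of $f\in H$ such that $Af-bu\in H$ for some $u\in\mathbb C$. This $u$ is unique. We write $\Gamma f=u$ and $Lf=Af-bu$. Then $L$ is closed, $\Gamma$ is continuous for the graph norm, and $\ker\Gamma=D(A)$. Definition 1.1 thus applies to the system $f'+Af=bu$.

Let $\Delta$ be an entire function of order less than one whose zeros are simple and are the $\lambda_n$. By Hadamard's theorem, it is unique up to a constant. Set

$$
\Phi(\mu)=\Delta(\mu)(A-\mu)^{-1}b,\qquad N(\mu)=\|\Phi(\mu)\|=\Big(\sum_n\Big|\frac{\Delta(\mu)\,b_n}{\lambda_n-\mu}\Big|^2\Big)^{1/2}.
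$$

**LEMMA 2.1.** *The function $\Phi$ is entire, of order at most $1/\alpha$, and never vanishes. For every $\mu\in\mathbb C$, $\ker(L-\mu)=\mathbb C\Phi(\mu)$. The vectors $\Phi(\mu)$ span a core of $L$.*

***Proof of Lemma 2.1.*** Adding a real constant to $A$ preserves (H1) and (H2), so we may take $A\ge1$ and $\Delta(\mu)=\prod(1-\mu/\lambda_n)$. Then $N(\mu)\le\Delta(-|\mu|)\|A^{-1}b\|$, which gives the order. Also $\Phi(\lambda_n)=-\Delta'(\lambda_n)b_ne_n\ne0$.

The equation $Lf=\mu f$ means $(A-\mu)f=b\,\Gamma f$. For $\mu=\lambda_n$ it forces $\Gamma f=0$, because $b_n\neq0$. This gives the kernels. Finally, the span contains all the $e_n$ and a vector outside $D(A)$, and $D(A)$ has codimension one in $Z$. ∎

**THEOREM 2.2.** *Two systems satisfying (H1) and (H2) are feedback equivalent if and only if*

$$
N(\mu)\asymp\tilde N(\mu),\qquad\mu\in\mathbb R.\tag{2.1}
$$

*The equivalence is then unique up to a scalar, and is given by $T\Phi(\mu)=\tilde\Phi(\mu)$ for all $\mu\in\mathbb C$.*

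Condition (2.1) only says that $T$ is bounded on each eigenvector separately. The next lemma is what turns this into a bound on the whole space.

**LEMMA 2.3.** *Assume (H1), (H2) and $A\ge1$. Let $\kappa_j\ge1$ be a sequence with a bounded number of terms in each interval of length one, and let $\psi_j=\Phi(\kappa_j^\alpha)/N(\kappa_j^\alpha)$. Then $\|\sum z_j\psi_j\|^2\le C\sum|z_j|^2$ for all finite sequences $(z_j)$.*

***Proof of Lemma 2.3.*** We must show that the matrix $X_{nj}=\langle\psi_j,e_n\rangle$ is bounded on $\ell^2$. The entries with $|k_n-\kappa_j|\le2$ have modulus at most one, and there are boundedly many of them in each row and column. They define a bounded matrix.

The other entries equal $u_nv_j\,h(k_n,\kappa_j)$, where

$$
u_n=\frac{b_n}{k_n^{\beta}},\qquad v_j=\kappa_j^{\beta+1-\alpha}\frac{\Delta(\kappa_j^\alpha)}{N(\kappa_j^\alpha)},\qquad h(k,\kappa)=\frac{k^\beta\kappa^{\alpha-1-\beta}}{k^\alpha-\kappa^\alpha}.
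$$

The upper bound in (H2) shows that $(u_n)$ is bounded. Keeping only the terms with $\kappa\le k_n\le\kappa+R$ in the definition of $N$, the lower bound in (H2) gives $N(\kappa^\alpha)\gtrsim\kappa^{\beta+1-\alpha}|\Delta(\kappa^\alpha)|$. So $(v_j)$ is bounded too.

Write $h=\frac1{\alpha(k-\kappa)}+h_1$. The function $h_1$ is homogeneous of degree $-1$, and $h_1(t,1)$ is continuous on $(0,\infty)$. It is $O(1+t^\beta)$ at $0$ and $O(t^{-1}+t^{\beta-\alpha})$ at infinity. Since $-\frac12<\beta<\alpha-\frac12$, there is $\varepsilon>0$ with

$$
|h_1(k,\kappa)|\le C(k\kappa)^{-1/2}\min(k/\kappa,\kappa/k)^\varepsilon .
$$

Schur's test with the weights $k_n^{-1/2}$ and $\kappa_j^{-1/2}$ bounds the contribution of $h_1$.

It remains to treat $\mathbf 1_{|k_n-\kappa_j|>2}/(k_n-\kappa_j)$. Up to an error $O((1+|k_n-\kappa_j|)^{-2})$, again bounded by Schur's test, it equals

$$
\frac{\mathbf 1_{\lfloor k_n\rfloor\ne\lfloor\kappa_j\rfloor}}{\lfloor k_n\rfloor-\lfloor\kappa_j\rfloor}.
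$$

This matrix is bounded, because the discrete Hilbert transform is bounded on $\ell^2(\mathbb Z)$ and each integer occurs boundedly many times. ∎

***Proof of Theorem 2.2.*** After adding the same constant to both operators, we assume $A,\tilde A\ge1$.

**Step 1: necessity and uniqueness.** Let $T$ be an equivalence. By Lemma 2.1, $T\Phi(\mu)=\tau(\mu)\tilde\Phi(\mu)$, where $\tau$ is entire and has no zeros. Taking one coordinate shows that $\tau$ is a quotient of entire functions of order less than one. Its order is thus less than one, and it is constant by Hadamard's theorem. This gives uniqueness and (2.1).

**Step 2: construction of $T$.** Assume (2.1). Since $\log N(-t)=\log|\Delta(-t)|+O(\log t)\asymp t^{1/\alpha}$ for large $t$, we have $\alpha=\tilde\alpha$. The vectors $\Phi(\lambda_n)/N(\lambda_n)$ form an orthonormal basis of $H$. Apply Lemma 2.3 to the second system with $\kappa_n=k_n$. Together with (2.1), it shows that

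$$
T\Phi(\lambda_n)=\tilde\Phi(\lambda_n),\qquad n\ge0,
$$

defines a bounded operator.

**Step 3: $T\Phi=\tilde\Phi$ everywhere.** For $g\in\tilde H$, the function

$$
F(\mu)=\langle\tilde\Phi(\mu)-T\Phi(\mu),g\rangle/\Delta(\mu)
$$

is entire of order less than one. By (2.1), for real $t$ outside the spectrum,

$$
|F(t)|\lesssim\|(A-t)^{-1}b\|\lesssim1+\frac{|t|}{\operatorname{dist}(t,\operatorname{sp}A)}.\tag{2.2}
$$

By (H1), the function $\log^+(1/\operatorname{dist}(t,\operatorname{sp}A))$ has uniformly bounded integrals on unit intervals. An entire function of exponential type zero with $\int\log^+|F(t)|(1+t^2)^{-1}dt<\infty$ satisfies [K, Chapter III]

$$
\log|F(x+i)|\le\frac1\pi\int_{\mathbb R}\frac{\log^+|F(t)|}{1+(x-t)^2}\,dt .
$$

Hence $|F(x+i)|\lesssim1+|x|$. By the Phragmén–Lindelöf principle on the two sides of this line, $F$ is a polynomial. The first inequality in (2.2) shows that $F(t)\to0$ as $t\to-\infty$. So $F=0$.

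**Step 4: conclusion.** Exchanging the two systems gives a bounded operator mapping $\tilde\Phi$ to $\Phi$, which is the inverse of $T$ by density. The identity $\tilde LT=TL$ holds on the span of the $\Phi(\mu)$, and $T$ maps this core onto a core of $\tilde L$. Since both operators are closed, $T$ is an equivalence. ∎

### 2.2. Application to the singular equation

**PROPOSITION 2.4.** *System (1.1) satisfies (H1) and (H2) with $\alpha=2$, $\beta=1$. One can take $\Phi(\mu)=\phi(\cdot,\mu)$ and $\Delta(\mu)=\phi(x_{d+1},\mu)$. Moreover,*

$$
N(-\kappa^2)\asymp\kappa^{-1/2}|\Delta(-\kappa^2)|\qquad(\kappa\to+\infty).\tag{2.3}
$$

*If two systems differ only by $q$, then $\tilde\Delta/\Delta$ has a finite nonzero limit at $-\infty$. Such systems are therefore equivalent if and only if $N(k^2)\asymp\tilde N(k^2)$ as $k\to+\infty$.*

***Proof of Proposition 2.4.*** Green's formula gives $Lf=Af-b\,\Gamma f$ on $Z$, with $b_n=-e_n'(x_{d+1})$. Hypothesis (H1) follows from (1.6).

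Let $\Omega'$ be the right half of the last cell. Lemma 1.6 at the regular end gives $\|e_n\|_{L^2(\Omega')}\asymp|b_n|/k_n$ for large $n$. Thus $|b_n|\lesssim k_n$, which is the upper bound in (H2).

For the lower bound, take $g=\chi(x)\sin kx$ with $0\ne\chi\in C_0^\infty(\Omega')$. Then $\|g\|\asymp1$ and $\|(A-k^2)g\|\lesssim k$. For a large fixed $R$ and all large $k$,

$$
\tfrac12\|g\|^2\le\sum_{|k_n-k|\le R/2}|\langle g,e_n\rangle|^2\lesssim k^{-2}\sum_{|k_n-k|\le R/2}b_n^2 .
$$

This proves (H2). The two definitions of $Z$ agree, since both spaces contain $D(A)$ with codimension one. Hypothesis (H2) also gives $\sum b_n^2(\lambda_n+\kappa^2)^{-2}\asymp1/\kappa$, which is (2.3).

The functional $f\mapsto f'(x_0)$ is continuous on $Z$. Applied to $\Phi(\mu)$, it gives an entire function of order less than one without zeros, hence a constant. So we may normalize $\Phi=\phi$, and then $\Delta=\Gamma\phi$.

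If only $q$ changes, the min-max principle gives $|\tilde\lambda_n-\lambda_n|\le\|\tilde q-q\|_\infty$. Hence $\tilde\Delta/\Delta$ is a nonzero constant times $\prod(\tilde\lambda_n-\mu)/(\lambda_n-\mu)$, and this product tends to one as $\mu\to-\infty$. The last assertion follows from Theorem 2.2, because $N$ and $\tilde N$ are continuous and positive. ∎

## 3. Asymptotic behavior of the solutions

In this section $k$ is large, and solutions are real solutions of $-f''+Vf=k^2f$. We write $Y_f=(f,f'/k)$ and $\phi=\phi(\cdot,k^2)$.

### 3.1. Transfer through cells and singularities

Let $P_j$ be the matrix sending the data of a solution at the left end of $\Omega_j$ to its data at the right end.

**LEMMA 3.1.** *For a solution $f$ in $\Omega_j$, the following quantities are comparable: the norm of its data at either end, $|Y_f(x)|$ on a fixed compact subset of $\Omega_j$, and its $L^2$ norm on any fixed subinterval of $\Omega_j$. If $q$ is changed into $\tilde q$ and the left data $a$ are kept, then*

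$$
\tilde P_j-P_j=O(1/k),\qquad\|\tilde f-f\|_{L^2(\Omega_j)}=O(|a|/k).
$$

***Proof of Lemma 3.1.*** Apply Lemma 1.6 from both ends and match at the midpoint. By (1.7), the matrix relating $a(r)$ to $Y_f$ is bounded with bounded inverse away from the ends. It does not depend on $q$. On any fixed subinterval, the Gram matrix of $U_\pm(k\cdot)$ tends to a positive definite matrix, since their phases differ by $\nu\pi\notin\pi\mathbb Z$. The remainders are controlled in $L^2$ by (1.8). ∎

By (1.2), the data on the two sides of $x_i$ are related by

$$
a^+=\mathcal M_i\,a^-,\qquad\mathcal M_i=\begin{pmatrix}m_{11}&m_{12}k^{-2\nu_i}\\m_{21}k^{2\nu_i}&m_{22}\end{pmatrix}.\tag{3.1}
$$

An opaque singularity can thus amplify an error by the factor $k^{2\nu_i}$. This is the source of all the thresholds.

**PROPOSITION 3.2.** *Consider two systems that differ only by $q$. Let $\mathbf a_j$ be the data of $\phi$ at the left end of $\Omega_j$. Then*

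$$
|\tilde{\mathbf a}_i-\mathbf a_i|\lesssim\sum_{j<i}k^{2\sigma_j}\|\tilde P_j-P_j\|\,|\mathbf a_j|.\tag{3.2}
$$

*If $\tilde P_j-P_j=O(k^{-2\sigma_j})$ for every $j$, the systems are equivalent by a Volterra transformation.*

***Proof of Proposition 3.2.*** We have $\tilde{\mathbf a}_0=\mathbf a_0=(1/k,0)$ and

$$
\tilde{\mathbf a}_{j+1}-\mathbf a_{j+1}=\mathcal M_{j+1}\big(\tilde P_j(\tilde{\mathbf a}_j-\mathbf a_j)+(\tilde P_j-P_j)\mathbf a_j\big).
$$

Since $\tilde P_j=O(1)$ and $\mathcal M_i=O(k^{2\nu_i})$, iteration gives (3.2).

Under the stated assumption, (3.2) and Lemma 3.1 give $\|\tilde\phi\|_{L^2(x_0,y)}\lesssim\|\phi\|_{L^2(x_0,y)}$ for every fixed $y\in(x_0,x_{d+1}]$. The reverse bound follows by symmetry. If $y$ is not a singularity, Proposition 2.4 applies on $(x_0,y)$. It gives an isomorphism $T_y$ mapping the restriction of $\phi(\cdot,\mu)$ to that of $\tilde\phi(\cdot,\mu)$. Let $T=T_{x_{d+1}}$. The identity

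$$
(Tf)|_{(x_0,y)}=T_y\big(f|_{(x_0,y)}\big)
$$

holds for $f=\phi(\cdot,\mu)$, hence for all $f$ by density. So $T$ is Volterra. ∎

### 3.2. Smooth potentials

**LEMMA 3.3.** *Assume that $q,\tilde q$ are smooth in $\Omega_j$, and that the restriction of $p=\tilde q-q$ to $\Omega_j$ is supported in $(y_1,y_2)$, with $[y_1,y_2]\subset\Omega_j$. For $m_0\ge1$, put $\delta_j=\sum_{m=1}^{m_0}D_{j,m}k^{1-2m}$. Then*

$$
\|\tilde P_j-P_j\|\lesssim|\delta_j|+k^{-2m_0-1}.\tag{3.3}
$$

*Moreover, for solutions $f,\tilde f$ of the two equations, with $Y=Y_f(y_1)$ and $\tilde Y=Y_{\tilde f}(y_1)$,*

$$
\int_{\Omega_j}pf\tilde f=-k\delta_j\,Y\cdot\tilde Y+O\big(|\delta_j|+k^{-2m_0}\big)|Y||\tilde Y|.\tag{3.4}
$$

***Proof of Lemma 3.3.*** We use the classical WKB construction. Let $\omega=k+\sum_{m\le m_0}\omega_m[V]k^{1-2m}$ and $z=(\omega/k)^{-1/2}$. The functions $z\exp(\pm i\int\omega)$ solve $f''=(z''/z-\omega^2)f$. By (1.4), this coefficient equals $V-k^2+O(k^{-2m_0})$ on $[y_1,y_2]$. Gronwall's lemma shows that the matrix sending $Y_f(y_1)$ to $Y_f(y_2)$ is

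$$
B(y_2)\,\mathcal R\Big(\int_{y_1}^{y_2}\omega\Big)B(y_1)^{-1}+O(k^{-2m_0-1}),
$$

where

$$
B=\begin{pmatrix}z&0\\z'/k&1/z\end{pmatrix},\qquad\mathcal R(\theta)=\begin{pmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{pmatrix}.
$$

For $\tilde V$, the matrices $B(y_1)$ and $B(y_2)$ are unchanged, and the angle increases by $\delta_j$. This proves (3.3).

Next, $[f,\tilde f]=k\det(Y_f,Y_{\tilde f})$ has derivative $pf\tilde f$. Put $v=B(y_1)^{-1}Y$ and $\tilde v=B(y_1)^{-1}\tilde Y$. Since $\det B=1$,

$$
\int_{\Omega_j}pf\tilde f=k\det\big(v,(\mathcal R(\delta_j)-\mathrm{Id})\tilde v\big)+O(k^{-2m_0})|Y||\tilde Y|.
$$

The determinant equals $-\delta_j\,v\cdot\tilde v+O(\delta_j^2)|v||\tilde v|$. As $\delta_j=O(1/k)$ and $B=\mathrm{Id}+O(k^{-2})$, we obtain (3.4). ∎

### 3.3. Eigenfunctions localized in one cell

Set $\vartheta_0=\vartheta_{d+1}=0$, and $\vartheta_i=\pi/4+\nu_i\pi/2$ for $1\le i\le d$. A family of solutions indexed by $k$ is a *left wave of amplitude* $\rho=\rho(k)\neq0$ in $\Omega_i$ if, locally uniformly in $\Omega_i$,

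$$
Y_f=\rho\,(\sin\theta,\cos\theta)+o(\rho),\qquad\theta=k(x-x_i)+\vartheta_i .
$$

By (1.8) and Lemma 3.1, this implies $\|f-\rho\sin\theta\|_{L^2(\Omega_i)}=o(\rho)$. *Right waves* are defined with $(\sin\theta,-\cos\theta)$ and $\theta=k(x_{i+1}-x)+\vartheta_{i+1}$. The Wronskian of a left wave and a right wave, of amplitudes $\rho$ and $\rho'$, is

$$
-k\rho\rho'\,(s_i(k)+o(1)),\qquad s_i(k)=\sin(k\ell_i+\vartheta_i+\vartheta_{i+1}).\tag{3.5}
$$

**LEMMA 3.4.** *Under the standing assumptions of Theorem 1.4, for each $j$ there is a sequence $k\to\infty$ along which*

$$
\|\phi\|_{L^2(\Omega_i)}\asymp k^{-2|\sigma_i-\sigma_j|}N(k^2)\qquad\text{for all }i,\tag{3.6}
$$

*and $\phi,\tilde\phi$ are left waves in $\Omega_j$ with amplitudes $|\rho|\asymp|\tilde\rho|\asymp N(k^2)$.*

***Proof of Lemma 3.4.***

**Step 1: crossing a singularity.** Let $f$ be a left wave of amplitude $\rho$ in $\Omega_i$, $i<d$, and assume $|s_i(k)|\ge\eta>0$. At $x_{i+1}$, the coefficient $a_1^-$ is computed from the Wronskian with $U_-(kr)$, which has the profile of a right wave. By Lemma 1.6 and (3.5), $|a_1^-|\asymp|\rho|$. Then (3.1) gives $a_1^+=O(\rho)$ and $|a_2^+|\asymp k^{2\nu_{i+1}}|\rho|$. So $f$ is a left wave in $\Omega_{i+1}$, of amplitude $\gamma_-a_2^+$.

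The same holds for right waves continued to the left, since $M_i^{-1}$ and $M_i$ have the same lower left entry.

**Step 2: choice of frequencies.** The zeros $z_n$ of $s_j$ form an arithmetic progression of step $\pi/\ell_j$. For $i\ne j$, the numbers $z_n\ell_i$ are equidistributed modulo $\pi$. Hence, for small $\eta>0$, there are infinitely many $n$ with $|s_i(z_n)|\ge2\eta$ for all $i\neq j$. On the corresponding intervals $|k-z_n|\le\eta/\ell$, we have $|s_i|\ge\eta$ for $i\ne j$.

**Step 3: matching.** Let $\psi$ be the solution with $\psi(x_{d+1})=0$ and $\psi'(x_{d+1})=-1$. On these intervals, Step 1 shows that $\phi$ and $\tilde\phi$ are left waves in each $\Omega_i$, $i\le j$, with amplitudes of size $k^{2(\sigma_0-\sigma_i)-1}$. Likewise, $\psi$ is a right wave in each $\Omega_i$, $i\ge j$, with amplitude of size $k^{2\sigma_i-1}$.

The amplitudes are continuous in $k$ and do not vanish. By (3.5) in $\Omega_j$, the Wronskian $[\phi,\psi]$ changes sign on each interval for large $n$. At one of its zeros, $\phi$ and $\psi$ are proportional, and the conclusions follow. ∎

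### 3.4. The case of one singularity

**PROPOSITION 3.5.** *Let $d=1$ and let $q$ have bounded variation. Put*

$$
W(k)=U_-(k\ell_0)+\frac{\gamma_-^2}{4\nu k}\,U_+(k\ell_0)\int_{\Omega_0}q .
$$

*Let $s=\nu$ in the opaque case and $s=0$ in the transparent case. Let $a^\pm$ be the data of $\phi$ at $x_1$. As $k,\kappa\to+\infty$,*

$$
-2\nu k\,a_1^-=(1+O(1/k))\,W(k)+O(k^{-2}\log k),\tag{3.7}
$$

$$
kN(k^2)\asymp1+|m_{21}|k^{2\nu}|W(k)|,\qquad N(-\kappa^2)\asymp\kappa^{2s-3/2}e^{\kappa\ell}.\tag{3.8}
$$

***Proof of Proposition 3.5.*** Apply Lemma 1.6 in $\Omega_0$, with $r=x_1-x$ and $w(r)=q(x_1-r)$. The initial conditions give $2\nu k\,a(\ell_0)=(-U_-(k\ell_0),U_+(k\ell_0))$. By (1.10),

$$
-2\nu k\,a_1^-=U_-(k\ell_0)+\int_0^{\ell_0}w\,\phi\,U_-(kr)\,dr .
$$

Inserting $a(r)=a(\ell_0)+O(k^{-2})$ in $\phi$, and using (1.8) and (1.9), gives (3.7).

By Lemma 3.1 and (3.1),

$$
N(k^2)\asymp|a^-|+|a^+|\asymp k^{-1}+|m_{21}|k^{2\nu}|a_1^-|.
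$$

Since $k^{2\nu-2}\log k\to0$, the first estimate in (3.8) follows.

For the second, Proposition 2.4 lets us assume $q=0$. We use the modified Bessel functions [W, §7.23], recalling that $K_\nu$ is a multiple of $I_{-\nu}-I_\nu$. In $\Omega_0$,

$$
\phi(x,-\kappa^2)=E\sqrt{\kappa r}\,\big(I_{-\nu}(\kappa r)-(1+o(1))I_\nu(\kappa r)\big),\qquad|E|\asymp\kappa^{-1}e^{\kappa\ell_0},
$$

where $E$ and the $o(1)$ term do not depend on $r$. By (1.2), in $\Omega_1$ we have $\phi=E\sqrt{\kappa r}\,(B_+I_\nu(\kappa r)+B_-I_{-\nu}(\kappa r))$, with

$$
B_+=-m_{11}+o(1),\qquad B_-=m_{22}-(C_\nu+o(1))\,m_{21}\kappa^{2\nu},\qquad C_\nu>0 .
$$

If $m_{21}=0$, then $m_{11}m_{22}=-1$, so $m_{22}\ne m_{11}$. In both cases, therefore, $|B_++B_-|\asymp|B_+|+|B_-|\asymp\kappa^{2s}$. Since $I_{\pm\nu}(t)\sim e^t/\sqrt{2\pi t}$, we get $|\Delta(-\kappa^2)|\asymp\kappa^{2s-1}e^{\kappa\ell}$. We conclude by (2.3). ∎

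## 4. Feedback classification

### 4.1. One singularity

***Proof of Theorem 1.3.*** For the heat equation without potential, $N(k^2)\asymp1/k$ and $N(-\kappa^2)\asymp\kappa^{-3/2}e^{\kappa\ell}$. All the sufficiency statements now follow from (3.8) and Theorem 2.2.

Conversely, assume that two systems are equivalent. The second estimate in (3.8) gives $\ell=\tilde\ell$ and $s=\tilde s$. This proves the first item, and gives $\nu=\tilde\nu$ for opaque systems. For those, the first estimate in (3.8) reads

$$
k^{-2\nu}+|W(k)|\asymp k^{-2\nu}+|\tilde W(k)|.\tag{4.1}
$$

By (1.7), $\sin(k\tilde\ell_0+\vartheta_1)$ then tends to zero along the zeros of $\sin(k\ell_0+\vartheta_1)$. These zeros have step $\pi/\ell_0$, so $\tilde\ell_0/\ell_0$ is an integer. By symmetry $\ell_0=\tilde\ell_0$, and hence $\ell_1=\tilde\ell_1$.

Finally, $W$ has arbitrarily large zeros, and $|U_+(k\ell_0)|\asymp1$ at these zeros by (1.7). There we have $|\tilde W(k)|\asymp k^{-1}|\int_{\Omega_0}q-\int_{\tilde\Omega_0}\tilde q|$. If $\nu>\frac12$, this is compatible with (4.1) only when the two integrals agree. ∎

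### 4.2. Several singularities

***Proof of Theorem 1.4.*** Fix an integer $m_0\ge\max(1,\sigma_0)$.

**Step 1: sufficiency.** If $\sigma_0\le\frac12$, Lemma 3.1 gives $\tilde P_j-P_j=O(1/k)=O(k^{-2\sigma_j})$. In the smooth case, (1.5) means that $\delta_j=O(k^{-2\sigma_j})$, and (3.3) gives the same bound. Proposition 3.2 applies in both cases, with no assumption on the lengths.

**Step 2: a Wronskian identity.** Assume from now on that the systems are equivalent, so that $N\asymp\tilde N$. Let $p=\tilde q-q$, fix $j$, and let $k$ run through the sequence of Lemma 3.4. The Wronskian $[\phi,\tilde\phi]$ vanishes at $x_0$ and is continuous across the singularities. By Lemma 3.1 in the last cell and (3.6),

$$
\sum_{i=0}^d\int_{\Omega_i}p\,\phi\tilde\phi=[\phi,\tilde\phi](x_{d+1})=O\big(k^{1-2\sigma_j}N^2\big),\qquad N=N(k^2).\tag{4.2}
$$

**Step 3: bounded potentials.** By (3.6), the terms with $i\ne j$ are $o(N^2)$. By the Riemann–Lebesgue lemma, the term $i=j$ equals $\rho\tilde\rho\,\big(\frac12\int_{\Omega_j}p+o(1)\big)$, where $|\rho\tilde\rho|\asymp N^2$. If $\sigma_j>\frac12$, then (4.2) forces $\int_{\Omega_j}p=0$. This proves the first item.

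**Step 4: smooth potentials.** Apply (3.4) in each cell. In $\Omega_j$, both $\phi$ and $\tilde\phi$ are left waves, so $|Y\cdot\tilde Y|\asymp N^2$. In $\Omega_i$, we have $|Y||\tilde Y|\lesssim k^{-2|\sigma_i-\sigma_j|}N^2$. Dividing (4.2) by $kN^2$ gives

$$
|\delta_j|\lesssim k^{-2\sigma_j}+\sum_{i\ne j}k^{-2|\sigma_i-\sigma_j|}|\delta_i| .
$$

Put $\varepsilon_i=k^{2\sigma_i}|\delta_i|$. Since $\sigma_i$ is strictly decreasing in $i$, this becomes

$$
\varepsilon_j\lesssim1+\sum_{i>j}\varepsilon_i+\sum_{i<j}k^{-4(\sigma_i-\sigma_j)}\varepsilon_i .\tag{4.3}
$$

Each $\varepsilon_i$ either vanishes identically or is comparable to a power of $k$. Suppose that one of these exponents is positive, and let $j$ be the largest index at which the maximal exponent is attained. The right side of (4.3) is then $o(\varepsilon_j)$, a contradiction. Hence every $\varepsilon_i$ is bounded, which is (1.5). ∎

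## 5. Backstepping

We return to the model equation. We use three facts from [LL, Sections 1–3]: $A\ge0$, every eigenfunction is even or odd, and $k_{2n+1}-k_{2n}\to0$, where $k_n=\sqrt{\lambda_n}$.

**LEMMA 5.1.** *Assume that $L$ is equivalent to $L+\tilde q$, with $T\phi=\tilde\phi$, and that $\sum|\Gamma Te_n|^2<\infty$. Set*

$$
c_0=\lim_{\mu\to-\infty}\frac{\tilde\Delta(\mu)}{\Delta(\mu)}\ne0,\qquad g=-\frac1{c_0}\sum_n(\Gamma Te_n)\,e_n\in L^2(-1,1).
$$

*Then $\Gamma Tf=c_0\big(f(1)-\int gf\big)$ on $Z$. The closed loop operator for $u=\int gf$ is therefore $T^{-1}(A+\tilde q)T$.*

***Proof of Lemma 5.1.*** The functional $f\mapsto\Gamma Tf+c_0\int gf$ is continuous on $Z$ and vanishes on each $e_n$, hence on $\ker\Gamma$. It is thus a multiple of $\Gamma$. Evaluate it at $\phi(\cdot,\mu)/\Delta(\mu)=(A-\mu)^{-1}b$, which tends to zero in $L^2$ as $\mu\to-\infty$. This shows that the multiple is $c_0$. ∎

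***Proof of Theorem 1.2.***

**Step 1: constant potentials at the eigenvalues.** Let $\tilde q$ be a nonzero constant and $k=k_n$. By parity, $N(k^2)=\sqrt2\,\|\phi\|_{L^2(-1,0)}\asymp1/k$, so $|a^\pm|\asymp1/k$. Then (3.8) gives $U_-(k)=O(k^{-2\nu})$, and (1.7) gives $|U_+(k)|\asymp1$. By (3.7) and Lemma 3.1,

$$
|\tilde a_1^--a_1^-|\asymp k^{-2},\qquad\tilde a_2^--a_2^-=O(k^{-2}).
$$

Using (3.1), we obtain

$$
\tilde a_1^+-a_1^+=O(k^{-2}),\qquad|\tilde a_2^+-a_2^+|\asymp k^{2\nu-2}.\tag{5.1}
$$

**Step 2: proof of the first item.** The threshold $\nu\le\frac12$ follows from Theorem 1.3, and uniqueness from Theorem 2.2. Let $\nu\le\frac12$ and $\tilde q=\lambda$, and normalize $T\phi=\tilde\phi$. The transformation $T$ is Volterra by Lemma 3.1 and Proposition 3.2.

By Lemma 1.6, (5.1) and $U_-(k)=O(k^{-2\nu})$, we have $\tilde\phi(1)=\tilde\phi(1)-\phi(1)=O(k^{-2})$ at $k=k_n$. Hence $\Gamma Te_n=O(1/n)$, and Lemma 5.1 provides $g$.

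Lemma 3.1 and (5.1) also give

$$
\|(T-\mathrm{Id})e_n\|_{L^2(-1,0)}=O(1/n),\qquad\|(T-\mathrm{Id})e_n\|_{L^2(0,1)}\asymp n^{2\nu-1}.
$$

Since $\|e_n\|_{L^2(-1,0)}^2=\frac12$, the first estimate shows that $\tau T-\mathrm{Id}$ can be Hilbert–Schmidt only for the scalar $\tau=1$. The operator $T-\mathrm{Id}$ is Hilbert–Schmidt if and only if $\sum n^{4\nu-2}<\infty$, that is, $\nu<\frac14$. Its kernel is then supported in $\{y<x\}$, by the Volterra property.

**Step 3: proof of the second item.** Suppose that a restriction of $L$ is similar to $A+\lambda$. Its eigenvectors are the functions $\phi(\cdot,\lambda_n+\lambda)$, and their pairwise angles must be bounded below.

These functions are the $\tilde\phi$ of Step 1 for $\tilde q=-\lambda$. If $\nu>\frac12$, (5.1) shows that $|\tilde a_2^+|\asymp k^{2\nu-2}$, whereas $\tilde a_1^+$ and $\tilde a^-$ are $O(1/k)=o(k^{2\nu-2})$. After normalization, they are therefore within $o(1)$ in $L^2$ of

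$$
\pm\sqrt2\,\mathbf 1_{(0,1)}(x)\sin(k_nx+\vartheta_1).
$$

Since $k_{2n+1}-k_{2n}\to0$, the angle between the eigenvectors of indices $2n$ and $2n+1$ tends to zero. This is a contradiction.

**Step 4: choice of the target in the third item.** We need a large damping with zero integral on $(-1,0)$. We place its negative part near $x=-1$, where the states are small.

Take $\chi_\varepsilon\in C_0^\infty(-1,0)$ with $0\le\chi_\varepsilon\le1$ and $\chi_\varepsilon\to1$ pointwise as $\varepsilon\to0$. Take a real $\zeta\in C_0^\infty(0,1)$ with $\int\zeta=1$. Set $\tilde q=\Lambda+1$ on $(0,1)$, and

$$
\tilde q(x)=(\Lambda+1)\Big(\chi_\varepsilon(x)-\frac1\varepsilon\,\zeta\Big(\frac{x+1}\varepsilon\Big)\int_{-1}^0\chi_\varepsilon\Big)\quad\text{on }(-1,0).
$$

Then $\int_{-1}^0\tilde q=0$.

Let $v_\varepsilon=\tilde q-\Lambda-1$. We claim that $\|v_\varepsilon(A+1)^{-1}\|\to0$. For the term containing $\chi_\varepsilon-1$, this follows from strong convergence and the compactness of $(A+1)^{-1}$. The other term has norm $O(\varepsilon^{1/2})$, because $|f(x)|\le C(x+1)\|(A+1)f\|$ near $-1$ for $f\in D(A)$.

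Fix $\varepsilon$ such that this norm is less than one. Then $A+v_\varepsilon+t$ is invertible for every $t\ge1$. Hence $A+v_\varepsilon\ge-1$, that is, $A+\tilde q\ge\Lambda$.

**Step 5: the kernel and the gain.** Lemma 3.3 with $m_0=1$ gives $\tilde P_0-P_0=O(k^{-3})$. By Proposition 3.2, there is a Volterra equivalence $T$ with $T\phi=\tilde\phi$, and

$$
|\tilde{\mathbf a}_1-\mathbf a_1|\lesssim k^{2\nu-3}|\mathbf a_0|\lesssim N(k^2)/k .
$$

Lemma 3.1 now gives $\|\tilde\phi-\phi\|+|\tilde\phi(1)-\phi(1)|\lesssim N(k^2)/k$. Therefore $\|(T-\mathrm{Id})e_n\|+|\Gamma Te_n|=O(1/n)$. So $T$ has the form (1.3), with the square integrable kernel

$$
G(x,y)=\sum_n\frac{\big(\phi(x,\lambda_n)-\tilde\phi(x,\lambda_n)\big)\,\phi(y,\lambda_n)}{N(\lambda_n)^2}.
$$

Lemma 5.1 provides the gain $g$. The closed loop semigroup is $T^{-1}e^{-t(A+\tilde q)}T$, and its norm is at most $\|T\|\|T^{-1}\|e^{-\Lambda t}$. ∎

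## 6. Further comments and open problems

**Commensurable cells.** Theorem 2.2 holds for all lengths, but our proof of necessity in Theorem 1.4 uses frequencies at which only one cell resonates. We have not determined the explicit classification when several cells always resonate together and $d\ge2$, nor when opaque and transparent singularities are mixed.

**Rough coefficients.** The proof of Proposition 2.4 mainly uses the Weyl law with bounded remainder and the regularity of the equation near the controlled end. It would be interesting to find a computable complete invariant for merely bounded measurable diffusion coefficients, for which these two properties are not available.

**Several controls.** With several inputs, $\ker(L-\mu)$ is no longer a line, and the uniqueness argument in Theorem 2.2 fails. An extension should recover analogues of the controllability indices of [Br].
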